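\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Uad}{\mathcal{U}_{adm}}
\newcommand{\pf}{\noindent{Proof.}\quad}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Sharp Thresholds for the Existence of Optimal Drift Controls in Systems with Elephant Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Agram and {\O}ksendal studied the control of mean-field systems whose coefficients depend on the whole past. The coefficients are Lipschitz in the path for the supremum norm, and in the law for a Sobolev norm with Fourier weight $(1+|y|)^{-n}$. We determine how far these two conditions can be relaxed before optimal controls cease to exist. We treat scalar systems with non-random coefficients, finite horizon and full information, in which the control acts through the Brownian noise at quadratic cost.

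\begin{itemize}
\item For bounded Lipschitz data and controls in $[-1,1]$, an optimal control always exists if and only if $n>3$. Existence requires no concavity in the state or the law, and jumps are allowed. For $n=3$ we construct a system which is uniquely solvable for every control and has no optimal control.

\item For Brownian motion with an unconstrained controlled drift, every bounded reward with modulus $r\log^{\theta}(1/r)$ in the supremum norm has an optimal control if and only if $\theta\leq 3/2$. This follows from an exact integral test for almost Lipschitz moduli.
\end{itemize}
\end{abstract}

\paragraph{MSC(2020):} 93E20, 60H10, 60H20, 49J55.

\paragraph{Keywords:} Mean-field stochastic differential equation; memory; existence of optimal controls; Sobolev space of measures; strong solution; Bou\'e--Dupuis formula.

\section{Introduction}

This paper asks when a mean-field system that remembers its entire past has an optimal control. Agram and {\O}ksendal \cite{AO} call this kind of dependence \emph{elephant memory}. We consider their state equation with a control that acts through the Brownian noise:
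\begin{equation}\label{state}
\left\{
\begin{array}{ll}
dX(t)&=b(t,X,M)dt+\sigma(t,X,M)\big(u(t)dt+dB(t)\big)\\
&\quad+\int_{\R_0}\gamma(t,X,M,\zeta)\tilde N(dt,d\zeta);\quad t\in[0,T],\\
X(0)&=x_0 .
\end{array}\right.
\end{equation}
Here $M(t)=\mathcal L(X(t))$, and the coefficients at time $t$ may depend on the paths of $X$ and $M$ on all of $[0,t]$. The performance functional is
\begin{equation}\label{perf}
J(u)=\E\Big[\int_0^T\big\{f(t,X,M)-\tfrac12u^2(t)\big\}dt+g(X(T),M(T))\Big].
\end{equation}
As in \cite{AO}, the formulation is strong: the noise is given, and controls must be adapted to it.

In \cite{AO} laws are compared in a Hilbert space $\mathcal M^n$ with Fourier weight $(1+|y|)^{-n}$. The smaller $n$ is, the more coefficients are Lipschitz. The standing assumption there is $n\geq2$, and the basic estimate \cite[Lemma 2.1]{AO} uses $n\geq4$. That paper gives maximum principles for a candidate control, and leaves aside the general question of existence.

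We show that, for non-random bounded Lipschitz data, full information and $|u|\leq1$, existence is guaranteed exactly when $n>3$ (Theorems \ref{exist} and \ref{nonexist}). Among integers, the condition $n\geq4$ is therefore the best possible one. Our example for $n=3$ has a unique state for every control, so the obstruction lies in the optimization.

We then ask how far Lipschitz continuity in the memory can be relaxed. For this we drop the mean-field term and maximize
\begin{equation}\label{JG}
J_G(u)=\E\Big[G(W^u)-\tfrac12\int_0^Tu^2(t)dt\Big],\qquad W^u:=B+\int_0^{\cdot}u(t)dt,
\end{equation}
over all square integrable predictable $u$. Let $\omega$ be a concave modulus which is $O(r^a)$ at $0$ for every $a<1$. Theorem \ref{modulus} says that a maximizer exists for every bounded $G$ with modulus $O(\omega)$ in the supremum norm if and only if
\begin{equation}\label{test}
\int_0^1\frac{r\log^2(1/r)}{\omega(r)^2}\,dr=\infty .
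\end{equation}
The borderline is $r\log^{3/2}(1/r)$, which lies beyond Osgood's borderline $r\log(1/r)$ for differential equations.

Existence in weak or relaxed formulations goes back to Bene\v{s} \cite{Be}. For mean-field systems see Lacker \cite{La} and Djete \textit{et al} \cite{DPT}. Strong optimal controls are obtained under convexity by Carmona and Delarue \cite{CD}. Ouyang and Pham \cite{OP} treat smooth coefficients, dependence on finitely many dates and convex penalties on the law.

The value of \eqref{JG} is given by the formula of Bou\'e and Dupuis \cite{BD}. \"Ust\"unel \cite{U} shows that attainment amounts to strong solvability of the equation with F\"ollmer's drift, and proves it under a convexity condition. Lehec \cite[Section 2.3]{Le} raises the question of optimal drifts on a given probability space and settles it for regular functions of finitely many values of the path. Tsirelson's discontinuous drift \cite{T} is known to give control problems without a strong optimizer; see Wang and Zhang \cite{WZ}. We borrow Tsirelson's idea of passing information through time intervals that accumulate at $0$. We replace his fractional parts by smooth expanding random maps of small amplitude.

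Section 2 fixes the setting. Section 3 treats $n>3$, and Section 4 contains the counterexample. In Section 5 we prove the test \eqref{test}.

\section{Framework}

Let $B$ be a one-dimensional Brownian motion and $N$ an independent Poisson random measure, with L\'evy measure $\nu$ on $\R_0=\R\setminus\{0\}$ and compensated measure $\tilde N$. Let $\mathbb F=\{\F_t\}$ be the augmented filtration they generate. For a path $x$ we put $\|x\|_t=\sup_{s\leq t}|x(s)|$. Constants $C$ may change from line to line.

\subsection{Sobolev spaces of measures}

For real $n>1$, let $\mathcal M^n$ be the completion of the finite signed measures on $\R$ under the Hilbert norm
\[
\|\mu\|_{\mathcal M^n}^2=\int_\R|\hat\mu(y)|^2(1+|y|)^{-n}dy,\qquad \hat\mu(y)=\int_\R e^{-ixy}d\mu(x).
\]
This is the space $\mathcal M_0^n$ of \cite{AO}. Probability measures form a bounded subset. By dominated convergence, their weak convergence implies convergence in norm. Part (i) below is essentially \cite[Lemma 2.1]{AO}.

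\begin{lemma}\label{sob}
Let $x\neq x'$ and $r=|x-x'|$.
\begin{description}
\item[(i)] If $n>3$, then $\|\delta_x-\delta_{x'}\|_{\mathcal M^n}\leq Cr$. Hence $\|\mathcal L(X)-\mathcal L(X')\|_{\mathcal M^n}\leq C\E|X-X'|$.
\item[(ii)] Let $\phi\in C_c^\infty(\R)$ satisfy $\int|\hat\phi(y)|^2(1+|y|)^3dy\leq1$. Then $|\int\phi\,d\mu|\leq\|\mu\|_{\mathcal M^n}$ for $1<n\leq3$, and $|\phi(x)-\phi(x')|\leq Cr\log^{1/2}(e+1/r)$.
\end{description}
\end{lemma}

\pf We have $\|\delta_x-\delta_{x'}\|^2_{\mathcal M^n}\leq\int\min(4,r^2y^2)(1+|y|)^{-n}dy$. This is at most $Cr^2$ if $n>3$, and at most $Cr^2\log(e+1/r)$ if $n=3$. Part (ii) then follows from Fourier inversion and the Cauchy--Schwarz inequality. \eop

\subsection{The control problem}

Let $\mathcal P$ be the set of continuous maps $m:[0,T]\to\mathcal M^n$ whose values are probability measures. Put
\[
|m|_t^2=\|m(t)\|^2_{\mathcal M^n}+\int_0^t\|m(s)\|^2_{\mathcal M^n}ds .
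\]

\begin{itemize}
\item \emph{Assumption} $(A_n)$. The data are non-random and measurable. For $h=b,\sigma,f$, all c\`adl\`ag paths $x,x'$ and all $m,m'\in\mathcal P$,
\[
|h(t,x,m)|\leq C,\qquad |h(t,x,m)-h(t,x',m')|\leq C\big(\|x-x'\|_t+|m-m'|_t\big).
\]
The same holds for $\gamma$ in the norm of $L^2(\nu)$. The function $g$ is bounded and Lipschitz on $\R\times\mathcal M^n$.
\end{itemize}
These are the Lipschitz conditions of \cite[Section 3.1]{AO}, imposed also on the rewards. In the jump integral the current value $X(t)$ is understood as $X(t-)$. We let $\Uad$ be the set of $\mathbb F$-predictable processes with values in $[-1,1]$.

\begin{problem}\label{prob}
Maximize $J(u)$ over $u\in\Uad$.
\end{problem}

Let $X^{u,m}$ be the unique solution of \eqref{state} when $M$ is replaced by a fixed $m\in\mathcal P$. The inequalities of Doob and Gronwall give
\begin{equation}\label{stab}
\E\|X^{u,m}-X^{u',m'}\|_t^2\leq C\,\E\Big(\int_0^t|u-u'|ds\Big)^2+C\int_0^t\|m(s)-m'(s)\|_{\mathcal M^n}^2ds .
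\end{equation}
If $n>3$, then \eqref{stab}, Lemma \ref{sob}(i) and Picard iteration show that \eqref{state} has a unique solution for each $u\in\Uad$.

\section{The case $n>3$}

\begin{theorem}\label{exist}
Let $n>3$ and assume $(A_n)$. Then Problem \ref{prob} has an optimal control.
\end{theorem}

\subsection{The problem with a frozen law}

Fix $m\in\mathcal P$ and a bounded measurable functional $G$ of the state path which is Lipschitz for $\|\cdot\|_T$. Let
\[
H(z)=\max_{|a|\leq1}\big(az-\tfrac12a^2\big).
\]
The unique maximizer is the projection $\pi(z)$ of $z$ onto $[-1,1]$. Both $H$ and $\pi$ are $1$-Lipschitz. By the standard theory of Lipschitz BSDEs with jumps \cite{BBP}, the equation
\begin{equation}\label{bsde}
dY=-H(Z)dt+ZdB+\int_{\R_0}K\,\tilde N(dt,d\zeta),\qquad Y(T)=G(X^{0,m}),
\end{equation}
has a unique square integrable solution, which depends on the terminal value in a Lipschitz way in conditional mean square. Since $|H(z)|\leq|z|$, Girsanov's theorem gives $|Y|\leq\sup|G|$.

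For $a\in\Uad$ put $D^a=\exp(\int_0^Ta\,dB-\frac12\int_0^Ta^2dt)$. The processes $X^{0,m},Y,Z,K$ are non-anticipating functionals of $(B,N)$. For $u\in\Uad$, the pair $(W^u,N)$ consists of an $\mathbb F$-Brownian motion and an $\mathbb F$-Poisson measure under $D^{-u}\PP$. We may therefore evaluate these functionals at $(W^u,N)$. We obtain $X^{u,m}$ and processes $Y^u,Z^u,K^u$ with $Y^u(0)=Y(0)$ and
\begin{equation}\label{bsdeu}
dY^u=\big(uZ^u-H(Z^u)\big)dt+Z^udB+\int_{\R_0}K^u\tilde N(dt,d\zeta),\qquad Y^u(T)=G(X^{u,m}).
\end{equation}
Up to time $t$ they depend only on $u|_{[0,t]}$. Since $Y^u$ is bounded, It\^o's formula for $(Y^u)^2$ and localization give
\begin{equation}\label{bmo}
\E\Big[\int_\tau^T\big(|Z^u|^2+\|K^u\|^2_{L^2(\nu)}\big)dt\,\Big|\,\F_\tau\Big]\leq C
\end{equation}
for all stopping times $\tau\leq T$. Taking expectations in \eqref{bsdeu}, and in \eqref{bsde} under $D^a\PP$, we get
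\begin{align}
\E\Big[G(X^{u,m})-\tfrac12\int_0^Tu^2dt\Big]&\leq Y(0),\label{ver1}\\
\E\Big[D^a\Big(G(X^{0,m})-\tfrac12\int_0^Ta^2dt\Big)\Big]&\leq Y(0).\label{ver2}
\end{align}
Equality holds in \eqref{ver2} if and only if $a=\pi(Z)$ a.e.

\begin{lemma}\label{strong}
Let $a=\pi(Z)$. There exists $\hat u\in\Uad$ such that the law of $(X^{\hat u,m},\hat u)$ under $\PP$ is the law of $(X^{0,m},a)$ under $D^a\PP$.
\end{lemma}

\pf Let $u,u'\in\Uad$, and write $\Delta$ for differences of the corresponding processes. We claim that
\begin{equation}\label{dy}
|\Delta Y(t)|\leq C\|\Delta X\|_t .
\end{equation}
Neither side changes if $u$ and $u'$ are replaced by $0$ after time $t$. Then the two triples solve the same BSDE on $[t,T]$, and the two states solve the same SDE there. Hence
\[
|\Delta Y(t)|^2\leq C\E\big[\|\Delta X\|_T^2\,\big|\,\F_t\big]\leq C\|\Delta X\|_t^2 .
\]

Next, It\^o's formula for $(\Delta Y)^2$ on $[0,t]$ gives
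\[
\E\int_0^t|\Delta Z|^2ds\leq\E|\Delta Y(t)|^2+2\E\int_0^t|\Delta Y|\big(2|\Delta Z|+|Z^u||\Delta u|\big)ds .
\]
Apply \eqref{bmo} at the passage times of the increasing process $\|\Delta X\|_s^2$ and integrate over the levels. This gives $\E\int_0^t\|\Delta X\|_s^2|Z^u|^2ds\leq C\E\|\Delta X\|_t^2$. By Young's inequality, \eqref{dy} and \eqref{stab},
\[
\E\int_0^t|\Delta Z|^2ds\leq\tfrac14\E\int_0^t|\Delta u|^2ds+C\,\E\Big(\int_0^t|\Delta u|ds\Big)^2 .
\]
So, once $u$ is fixed on $[0,s]$, the map $u\mapsto\pi(Z^u)$ is an $L^2$-contraction on the next time interval of length $1/(4C)$. After finitely many steps we obtain $\hat u=\pi(Z^{\hat u})$ on $[0,T]$.

The density of $\PP$ with respect to $D^{-\hat u}\PP$ is $\exp(\int\hat u\,dW^{\hat u}-\frac12\int\hat u^2dt)$. This is the functional $D^a$ evaluated at $(W^{\hat u},N)$, and the claim follows. \eop

\subsection{Proof of Theorem \ref{exist}}

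We find an optimum in the weak formulation, and show that it also solves a problem with a frozen law.

As in \cite{Be}, the set $\mathcal D=\{D^a:a\in\Uad\}$ is convex and weakly compact in $L^2(\PP)$. Indeed, it is bounded, and it consists of the terminal values of the square integrable martingales $D(t)=1+\int_0^tq\,dB$ with $|q(t)|\leq D(t)$. This is a closed convex condition.

Let $\Gamma(D,m)\in\mathcal P$ be the law process of $X^{0,m}$ under $D\PP$. Under $D^a\PP$, the process $X^{0,m}$ solves the frozen equation with control $a$ and Brownian motion $B-\int a\,dt$. So the estimate \eqref{stab} applies under this measure, and by Lemma \ref{sob}(i),
\[
\|\Gamma(D,m)(t)-\Gamma(D,m')(t)\|_{\mathcal M^n}^2\leq C\int_0^t\|m(s)-m'(s)\|^2_{\mathcal M^n}ds
\]
uniformly in $D$. Thus $\Gamma(D,\cdot)$ has a unique fixed point $m^D$. Gronwall's lemma gives $|m^D-m|_T\leq C|\Gamma(D,m)-m|_T$ for all $m\in\mathcal P$. Define
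\begin{align*}
R(x,m)&=\int_0^Tf(t,x,m)dt+g(x(T),m(T)),\\
\mathcal J(D,m)&=\E[D\,R(X^{0,m},m)]-\E[D\log D].
\end{align*}
Note that $\E[D^a\log D^a]=\frac12\E[D^a\int_0^Ta^2dt]$, and that $\mathcal J(\cdot,m)$ is concave and weakly upper semicontinuous. The estimates above give a constant $\kappa$ such that
\begin{equation}\label{pen}
|\mathcal J(D,m^D)-\mathcal J(D,m)|\leq\kappa|\Gamma(D,m)-m|_T;\qquad D\in\mathcal D,\ m\in\mathcal P.
\end{equation}
If $D_k\to D$ weakly, then $|\Gamma(D_k,m^D)-m^D|_T\to0$ by dominated convergence. By \eqref{pen}, the map $D\mapsto\mathcal J(D,m^D)$ is therefore weakly upper semicontinuous. It attains its maximum $\mathcal J^*$ at some $D^*$. Put $m^*=m^{D^*}$.

Now $|\cdot|_T$ is the norm of the Hilbert space $\mathcal M^n\oplus L^2(0,T;\mathcal M^n)$. For $p$ in the closed ball of radius $\kappa$ of this space, put
\[
G_{m,p}(x)=R(x,m)+\langle p,\delta_{x(\cdot)}-m\rangle .
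\]
This functional is bounded and Lipschitz, by Lemma \ref{sob}(i). Let $Y_{m,p}$ be the corresponding solution of \eqref{bsde}. By \eqref{ver2},
\begin{equation}\label{lagr}
Y_{m,p}(0)=\max_{D\in\mathcal D}\big\{\mathcal J(D,m)+\langle p,\Gamma(D,m)-m\rangle\big\}.
\end{equation}
The expression in braces is concave in $D$. It is affine and weakly continuous in $p$, and the ball is weakly compact. Fan's minimax theorem \cite{F} and \eqref{pen} give
\begin{equation}\label{minimax}
\min_pY_{m,p}(0)=\sup_{D\in\mathcal D}\big\{\mathcal J(D,m)-\kappa|\Gamma(D,m)-m|_T\big\}\leq\mathcal J^* .
\end{equation}

Let $u\in\Uad$ have law process $M$. Then $\E\langle p,\delta_{X(\cdot)}-M\rangle=0$, so \eqref{ver1} gives $J(u)\leq Y_{M,p}(0)$ for every $p$. Hence $J(u)\leq\mathcal J^*$.

Finally, take $m=m^*$ and a minimizer $p$ in \eqref{minimax}. At $D^*$ the braces in \eqref{lagr} equal $\mathcal J^*$, so $D^*$ attains the maximum there. Thus $D^*=D^{\pi(Z)}$, where $Z$ belongs to $G_{m^*,p}$. Let $\hat u$ be given by Lemma \ref{strong}. The law process of $X^{\hat u,m^*}$ is $\Gamma(D^*,m^*)=m^*$. So this process solves \eqref{state}, and $J(\hat u)=\mathcal J^*$. \eop

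\section{The case $n\leq3$}

\begin{theorem}\label{nonexist}
There exist data with $T=3$, $x_0=0$ and $\gamma=f=0$ such that
\begin{enumerate}
\item $(A_n)$ holds for every $n\in(1,3]$;
\item equation \eqref{state} has a unique solution for every $u\in\Uad$;
\item $\sup_{u\in\Uad}J(u)=0$, while $J(u)<0$ for every $u\in\Uad$.
\end{enumerate}
The law enters only through the drift, which is an affine function of $M(t)$.
\end{theorem}

We first build a reward for \eqref{JG} which is almost Lipschitz and has no optimal control. Then we let the mean-field term produce this reward from Lipschitz data.

\subsection{A reward without an optimal control}

\begin{lemma}\label{reward}
Let $h_1\geq h_2\geq\dots>0$ satisfy $3\sum_kh_k=T$ and $4^{-k}h_k^{-1/2}\to0$. There exist functionals $G_k$ on $C([0,T])$ with
\begin{equation}\label{Gk}
|G_k|\leq C4^{-k},\qquad|G_k(w)-G_k(w')|\leq Ch_{k+1}^{-1/2}\|\arctan w-\arctan w'\|_T,
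\end{equation}
such that $G=\sum_kG_k$ has the following properties: $\sup_{u\in\Uad}J_G(u)=0$, and $J_G(u)<0$ for every square integrable predictable $u$.
\end{lemma}

\pf \textbf{Construction.} Put $t_k=3\sum_{j>k}h_j$. The $k$-th block is $[t_k,t_{k-1}]$. On it we rescale a path $w$ to
\[
w_k(s)=h_k^{-1/2}\big(w(t_k+h_ks)-w(t_k)\big);\qquad s\in[0,3].
\]
Let $\Phi$ be the standard normal distribution function and $\chi(y)=1/(1+y^2)$. Let $\vartheta:\R\to[0,1]$ be smooth, equal to $1$ near $0$ and supported in $[-1,1]$. With a constant $A$ to be chosen below, define
\begin{align*}
S_k(w)&=\sin\Big(A4^k\,\Phi\big(w_k(2)-w_k(1)\big)\arctan w_k(1)+2\pi\,\Phi\big(w_k(3)-w_k(2)\big)\Big),\\
\bar S_k(w)&=S_k(w)\prod_{j=0}^3\vartheta\big(w(t_k+jh_k)\big).
\end{align*}
Choose $k_0$ such that $4^{-k}h_k^{-1/2}\leq1$ for $k\geq k_0$. Define a non-anticipating feedback by
\[
v(t_k+h_ks,w)=4^{-k}h_k^{-1/2}\,\bar S_{k+1}(w)\,\chi(w_k(s));\qquad 0<s\leq1,\ k\geq k_0,
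\]
and $v=0$ at all other times. Then $|v|\leq1$. Put $G_k=0$ for $k<k_0$, and for $k\geq k_0$
\[
G_k(w)=4^{-k}\bar S_{k+1}(w)\Big(\arctan w_k(1)-\frac12\int_0^1\chi'(w_k)ds\Big)-\frac{16^{-k}}2\bar S_{k+1}^2(w)\int_0^1\chi^2(w_k)ds .
\]

The first bound in \eqref{Gk} is clear. For the second, note that $\bar S_{k+1}$ is a smooth function of four values of $w$, one of which is $w(t_k)$. It is supported in $[-1,1]^4$, and its gradient is at most $C4^kh_{k+1}^{-1/2}$. On its support we have $\chi(w_k(s))\leq C\chi(w(t_k+h_ks))$. The derivatives of $\arctan$, $\chi'$ and $\chi^2$ are bounded by $C\chi$. So the derivative of $G_k$ at $w$ in a direction $z$ is at most $Ch_{k+1}^{-1/2}\|\chi(w)z\|_T$. We integrate this along the curve $\lambda\mapsto\tan((1-\lambda)\arctan w+\lambda\arctan w')$ and obtain \eqref{Gk}.

By It\^o's formula on each block, $G(W^u)=\int_0^Tv(t,W^u)dW^u-\frac12\int_0^Tv^2(t,W^u)dt$. As in \cite{U}, this gives
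\begin{equation}\label{square}
J_G(u)=-\tfrac12\E\int_0^T|u(t)-v(t,W^u)|^2dt .
\end{equation}
Use the control $0$ up to time $t_l$ and the feedback $v$ afterwards. Only finitely many Lipschitz equations have to be solved, and $J_G\geq-t_l/2$ for this control. So the supremum is $0$. It remains to show that
\begin{equation}\label{tsi}
dW=v(t,W)dt+dB,\qquad W(0)=0,
\end{equation}
has no $\mathbb F$-adapted solution.

\textbf{Expansion across one block.} The rescaled paths $B_k$ are independent Brownian motions on $[0,3]$. For $|a|\leq1$ let $y^a$ solve $y^a(s)=B_k(s)+a\int_0^s\chi(y^a)ds'$ on $[0,1]$. Put $\lambda=\Phi(B_k(2)-B_k(1))$ and $\varphi=\Phi(B_k(3)-B_k(2))$. These two variables are uniform on $[0,1]$, and independent of each other and of $B_k|_{[0,1]}$. Define a random map of $[-1,1]$ by
\[
\Psi_k(z)=\sin\big(A4^k\lambda\arctan y^{4^{-k}z}(1)+2\pi\varphi\big).
\]
Let $\beta=1+\|B_k\|_1$, so that $|y^a|\leq\beta$. Since $|\chi'|\leq1$,
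\[
\partial_ay^a(1)=\int_0^1\chi(y^a(s))\exp\Big(a\int_s^1\chi'(y^a)ds'\Big)ds\geq e^{-1}\chi(\beta).
\]
For $z\neq z'$ it follows that
\[
d:=A4^k\big|\arctan y^{4^{-k}z}(1)-\arctan y^{4^{-k}z'}(1)\big|\geq Ae^{-1}\chi^2(\beta)|z-z'|.
\]
Moreover $|\Psi_k(z)-\Psi_k(z')|=2|\sin(\lambda d/2)|\,|\cos(\xi+2\pi\varphi)|$, where $(\xi,\lambda,d)$ is independent of $\varphi$. The function $|\cos|^{-1/2}$ is integrable over a period. Also $\int_0^1|\sin(\lambda d/2)|^{-1/2}d\lambda\leq C(1+d^{-1/2})$ and $\E[1/\chi(\beta)]<\infty$. Hence there is an absolute constant $C_1$ with
\begin{equation}\label{lyap}
\E|\Psi_k(z)-\Psi_k(z')|^{-1/2}\leq C_1+C_1A^{-1/2}|z-z'|^{-1/2}.
\end{equation}
We choose $A=4C_1^2$. Negative moments of the two-point distance are a familiar tool for stochastic flows; see Baxendale and Stroock \cite{BS}.

\textbf{No adapted solution.} Suppose that $W$ solves \eqref{tsi} and is $\mathbb F$-adapted. By Fubini's theorem we may fix the realization of $N$, and so assume that $W$ is adapted to the filtration of $B$. Write $S_k=S_k(W)$ and $\bar S_k=\bar S_k(W)$. Then $S_k=\Psi_k(\bar S_{k+1})$ for $k\geq k_0$. Since $W(0+)=0$, the events
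\[
\Omega_j=\{\bar S_k=S_k\text{ for all }k>j\}
\]
satisfy $\PP(\Omega_j)\to1$.

Fix $l>j\geq k_0$ and let $\mathcal B=\sigma(B_j,\dots,B_{l-1})$. The variable $S_l$ is independent of $\mathcal B$ and has the law of $\sin(2\pi\varphi)$. On an extension of the space, let $S_l'$ be a copy of $S_l$ independent of $B$. Then $C_2:=\E|S_l-S_l'|^{-1/2}$ is a finite absolute constant. Let $S$ and $S'$ be the images of $S_l$ and $S_l'$ under $\Psi_j\circ\dots\circ\Psi_{l-1}$. Iterating \eqref{lyap} gives $\E|S-S'|^{-1/2}\leq2C_1+C_2$. Given $\mathcal B$, the variables $S$ and $S'$ are independent and have the same law. By Jensen's inequality,
\[
\E|S-\E[S|\mathcal B]|^2=\tfrac12\E|S-S'|^2\geq\tfrac12(2C_1+C_2)^{-4}=:c_0^2,\qquad c_0>0 .
\]
On $\Omega_j$ we have $S=S_j$. Therefore
\[
c_0\leq\|S_j-\E[S_j|\mathcal B]\|_{L^2}+2\,\PP(\Omega_j^c)^{1/2}.
\]
But $S_j$ is measurable with respect to $\sigma(B_k:k\geq j)$, so the first term tends to $0$ as $l\to\infty$. For large $j$ this is a contradiction. \eop

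\subsection{Proof of Theorem \ref{nonexist}}

Apply Lemma \ref{reward} on $[0,1]$ with $h_k$ proportional to $k^{-2}$. By \eqref{Gk} and McShane's extension theorem, $G_k(w)=\tilde G_k(\arctan w)$, where $\tilde G_k$ is defined on c\`adl\`ag paths, is bounded by $C4^{-k}$, and has Lipschitz constant at most $Ck$ for $\|\cdot\|_1$. Choose $C_*\geq2$ such that
\[
3\sum_{j\geq k}\sup|G_j|\leq C_*4^{-k}\quad\text{for all }k.
\]
Choose $\psi\in C_c^\infty(\R)$ with $\psi(x)=x$ for $|x|\leq C_*$.

\textbf{The mean-field term.} Divide $(2,3]$ into intervals $I_1,I_2,\dots$, numbered from right to left, with lengths $d_k$ proportional to $k^{-3/2}$. Put
\[
\alpha_k=\frac{3\log(1+1/k)}{d_k}\leq C\sqrt k,\qquad\phi_k(x)=\frac{\alpha_k}{k}\sum_{j=1}^k4^{-j}\psi(4^jx).
\]
Then
\begin{equation}\label{lin}
\phi_k(x)=\alpha_kx\quad\text{for }|x|\leq C_*4^{-k}.
\end{equation}
From $|\hat\psi(y)|\leq C(1+|y|)^{-3}$ we get
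\[
|\hat\phi_k(y)|\leq\frac{C\alpha_k}{k}\sum_{j=1}^k\frac{4^j}{(4^j+|y|)^3}\leq\frac{C\alpha_k}{k(1+|y|)^2}\min\Big(1,\frac{4^k}{1+|y|}\Big).
\]
Consequently
\begin{equation}\label{phik}
\int_\R|\hat\phi_k(y)|^2(1+|y|)^3dy\leq C\alpha_k^2/k\leq C .
\end{equation}
So the slopes $\alpha_k$ are unbounded, while the maps $\mu\mapsto\int\phi_kd\mu$ are uniformly Lipschitz on $\mathcal M^3$. By Lemma \ref{sob}(i), this cannot happen for $n>3$.

Let $\alpha(t)=\alpha_k$ on $I_k$ and $a(t)=\exp\int_t^3\alpha(s)ds$. Then $a\geq k^3$ on $I_k$. Put $c_k=1/\int_{I_k}a(t)dt$. We have $c_kd_k\leq k^{-3}$, and hence $c_k\leq Ck^{-3/2}$.

\textbf{The system.} Take $g(x,\mu)=\psi(x)$ and
\[
\begin{array}{lll}
\sigma=\cos^2x(t),&b=-\sin x(t)\cos^3x(t);&t\in[0,1],\\[2pt]
\sigma=0,&b=-\psi(x(1));&t\in(1,2],\\[2pt]
\sigma=0,&b=c_k\tilde G_k(x|_{[0,1]})+\int\phi_k\,dm(t);\quad&t\in I_k .
\end{array}
\]
Since $kc_k\leq C$, Lemma \ref{sob}(ii) and \eqref{phik} show that $(A_n)$ holds for $1<n\leq3$.

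Let $u\in\Uad$. By It\^o's formula, the unique solution on $[0,1]$ is $X=\arctan W^u$. It follows that $X(2)=0$. Put $\xi(t)=c_kG_k(W^u)$ for $t\in I_k$, and $\Xi(t)=\int_2^t\xi(s)ds$. On $[2,3]$ every solution has the form $X=\Xi+z$, where $z$ is deterministic and
\[
z(2)=0,\qquad z'(t)=\E\,\phi_k\big(\Xi(t)+z(t)\big);\quad t\in I_k .
\]
By Lemma \ref{sob}(ii), the right side has modulus $Cr\log^{1/2}(e+1/r)$ in $z$, uniformly in $t$. Osgood's criterion gives uniqueness.

To exhibit the solution, put
\[
y(t)=\frac1{a(t)}\int_2^ta(s)\E[\xi(s)]ds,\qquad X(t)=\Xi(t)-\E[\Xi(t)]+y(t).
\]
On $I_k$ each of the three terms of $X$ is bounded by $\sum_{j\geq k}\sup|G_j|$. So $|X(t)|\leq C_*4^{-k}$, and \eqref{lin} gives $\E\phi_k(X(t))=\alpha_ky(t)$. Since $y'=\alpha y+\E[\xi]$, we get $X'=\xi+\E\phi_k(X)$ on $I_k$, as required.

By the choice of $c_k$ we have $\E[\psi(X(3))]=y(3)=\sum_k\E[G_k(W^u)]$. Therefore
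\[
J(u)=J_G(u|_{[0,1]})-\tfrac12\E\int_1^3u^2(t)dt ,
\]
and Lemma \ref{reward} completes the proof. \eop

\section{The critical modulus of continuity in the memory}

We now consider \eqref{JG} over all predictable $u$ with $\E\int_0^Tu^2dt<\infty$. For bounded measurable $G$, the Bou\'e--Dupuis formula states that
\begin{equation}\label{BD}
\sup_uJ_G(u)=\Lambda(G):=\log\E[e^{G(B)}].
\end{equation}
See \cite{BD}, and \cite[Theorem 9]{Le} for a general filtration.

\begin{theorem}\label{modulus}
Let $\omega$ be concave, nondecreasing and positive on $(0,\infty)$, with $\omega(0)=0$. Assume that $\omega(r)=O(r^a)$ as $r\to0$ for every $a<1$. Then the following are equivalent:
\begin{description}
\item[(i)] $J_G$ has a maximizer for every bounded $G:C([0,T])\to\R$ which satisfies $|G(w)-G(w')|\leq C\omega(\|w-w'\|_T)$ for some $C$.
\item[(ii)] The integral in \eqref{test} diverges.
\end{description}
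In that case the maximizer is unique. In particular, if $\theta\geq0$ and $\omega(r)=r\log^\theta(1/r)$ near $0$, then (i) holds if and only if $\theta\leq3/2$.
\end{theorem}

Put $\ell(r)=\omega(r)/r$. This function is nonincreasing, so (ii) is equivalent to
\begin{equation}\label{series}
\sum_{j\geq1}j^2\ell(2^{-j})^{-2}=\infty .
\end{equation}

The exponent $3/2$ has the following source. The gradient of a reward which is $L$-Lipschitz in the supremum norm is a measure of mass at most $L$. If the distance between two nearly optimal paths doubles $q$ times, the doublings have to share this mass. A typical one receives $L/q$ and takes a time of order $(q/L)^2$. The next lemma makes this precise.

\subsection{Separation of nearly optimal paths}

Fix a bounded $G$ with modulus $\omega$; the constant in (i) can be absorbed in $\omega$. Fix $R\geq1$. For two controls $u_0,u_1$ put
\begin{gather*}
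\rho=T\wedge\inf\Big\{t:\int_0^t(u_0^2+u_1^2)ds\geq R\Big\},\qquad\eta(t)=\int_0^{t\wedge\rho}(u_1-u_0)ds,\\
\tau_j=\inf\{t\leq T:|\eta(t)|\geq2^{-j}\},\qquad\inf\emptyset=\infty .
\end{gather*}
Thus $\tau_{j+1}\leq\tau_j$, and $\tau_j\leq\rho$ whenever $\tau_j$ is finite.

\begin{lemma}\label{cross}
Let $q\geq2$ be an integer, $r=2^{-8q}$ and $\max(q^{3/2},\ell(r))\leq L\leq q^2$. Suppose that $J_G(u_i)\geq\Lambda(G)-r$ for $i=0,1$. Then for all $c>0$,
\[
\PP\big(\tau_q<\infty,\ \tau_q-\tau_{2q}\leq c\,q^3L^{-2}\big)\leq C_R\,c^{1/4},
\]
where $C_R$ depends only on $R$, $T$, $\omega$ and $\sup|G|$.
\end{lemma}

\pf Constants in this proof may depend on these four quantities. Sums over $j$ run over $q\leq j<2q$.

\textbf{Smoothing.} The functional $G_L(w)=\inf_z\{G(w+z)+L\|z\|_T\}$ is $L$-Lipschitz, has modulus $\omega$ and is bounded by $\sup|G|$. Moreover
\[
0\leq G-G_L\leq\sup_{x\geq0}(\omega(x)-Lx)\leq Lr .
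\]
Compose $G_L$ with piecewise linear interpolation on a grid $\{y_i\}$, and mollify in the grid values. This preserves the Lipschitz constant, the modulus and the bound. The resulting functionals converge pointwise to $G_L$ as the grid and the mollifier are refined. By dominated convergence, one of them, say $F$, satisfies
\begin{equation}\label{near}
\Lambda(F)-J_F(u_i)\leq3Lr;\qquad i=0,1 .
\end{equation}
Let $\partial_iF$ be the derivative in the $i$-th grid value. The measure $\mu_w=\sum_i|\partial_iF(w)|\delta_{y_i}$ has mass at most $L$.

Let $B'$ be an independent Brownian motion, and let $\E'$ denote expectation over $B'$. Put
\[
(w\oplus_tB')(y)=w(y\wedge t)+B'((y-t)^+),\qquad V(t,w)=\log\E'\big[e^{F(w\oplus_tB')}\big].
\]
Then $V(t,\cdot)$ is $L$-Lipschitz for $\|\cdot\|_t$. Between grid points, $e^V$ is a smooth solution of the backward heat equation in $(t,w(t))$. Let $v$ be the derivative of $V$ in $w(t)$, so that $|v|\leq L$. Put $e_i=u_i-v(\cdot,W^{u_i})$. It\^o's formula gives $dV=v\,dW^{u_i}-\frac12v^2dt$, that is,
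\begin{equation}\label{ito}
V(t,W^{u_i})=\Lambda(F)+\int_0^tu_idB+\tfrac12\int_0^tu_i^2ds-\mathcal E_i(t),\qquad\mathcal E_i(t):=\int_0^te_idB+\tfrac12\int_0^te_i^2ds .
\end{equation}
Taking expectations at $t=T$ and using \eqref{near}, we get $\E\int_0^Te_i^2ds\leq6Lr$. Also $\int_0^\rho e_i^2ds\leq2R+2L^2T$. With $\rho_j=\tau_j\wedge\rho$ it follows that
\begin{equation}\label{err}
\|\mathcal E_i(\rho_j)\|_{L^2(\PP)}\leq CL^{3/2}r^{1/2}\leq Cq^32^{-4q}.
\end{equation}

\textbf{Counting fast doublings.} For $s\in[0,1]$ let
\[
W^{(s)}=B+\int_0^{\cdot\wedge\rho}\big((1-s)u_0+su_1\big)dt .
\]
Let $\PP^s$ be the Girsanov measure under which $W^{(s)}$ is an $\mathbb F$-Brownian motion. Write $\bar\PP=\PP^{1/2}$. Any two of the measures $\PP,\PP^s$ differ by a drift whose squared $L^2(dt)$-norm is at most $2R$. For any two of them, $\PP_1$ and $\PP_2$, the Cauchy--Schwarz inequality therefore gives
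\begin{equation}\label{change}
\|\cdot\|_{L^1(\PP_1)}\leq e^R\|\cdot\|_{L^2(\PP_2)} .
\end{equation}
The process $\Xi=\int_0^\cdot\eta'\,dW^{(1/2)}$ is a square integrable $\bar\PP$-martingale. By \eqref{ito},
\[
\Xi(\rho_j)=\Delta_j+\mathcal E_1(\rho_j)-\mathcal E_0(\rho_j),\qquad\Delta_j:=V(\rho_j,W^{(1)})-V(\rho_j,W^{(0)}).
\]
So \eqref{err} and \eqref{change} yield
\begin{equation}\label{Sigma}
\Sigma:=\sum_j2^j\bar\E|\Xi(\rho_j)|\leq\sum_j2^j\bar\E|\Delta_j|+C .
\end{equation}

We use Burkholder's weak type inequality in the form
\[
\bar\PP\big(\langle\Xi\rangle_{\rho_j}\geq x^2\big)\leq2\,\bar\E|\Xi(\rho_j)|/x;\qquad x>0 .
\]
To see it, stop when $|\Xi|$ reaches $x$. The probability that this happens by time $\rho_j$ is at most $\bar\E|\Xi(\rho_j)|/x$, and the stopped bracket has mean at most $x\bar\E|\Xi(\rho_j)|$.

Let $Q(\delta)$ be the number of $j\in[q,2q)$ with $\tau_j<\infty$ and $\tau_j-\tau_{j+1}\leq\delta$. For such $j$, the Cauchy--Schwarz inequality gives $\langle\Xi\rangle_{\rho_j}\geq4^{-j-1}/\delta$. Hence
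\begin{equation}\label{count}
\bar\E[Q(\delta)]\leq4\sqrt\delta\,\Sigma .
\end{equation}
Since $|\Delta_j|\leq L2^{-j}$, we have the crude bound $\Sigma\leq Cq^3$. Put $\varepsilon=q^{-14}$. Then $\bar\PP(Q(\varepsilon)>0)\leq Cq^{-4}$, and by \eqref{change},
\begin{equation}\label{overlap}
\E^s[Q(\varepsilon)^2]\leq q^2\,\PP^s(Q(\varepsilon)>0)\leq C;\qquad s\in[0,1].
\end{equation}

\textbf{The bound $\Sigma\leq CL$.} Differentiation in $s$ gives, with $t=\rho_j$,
\[
\Delta_j=\int_0^1\frac{\E'[e^F\,\partial_{\eta(\cdot\wedge t)}F]}{\E'[e^F]}\,ds .
\]
Here $\partial_zF$ is the derivative in the direction $z$, and everything is evaluated at $W^{(s)}\oplus_tB'$. Let $\lambda(y)=\min(1,(y-t)^+/\varepsilon)$, and split the direction as
\[
\eta(\cdot\wedge t)=\eta(\cdot\wedge t)(1-\lambda)+\eta(t)\lambda .
\]
For the second part, Gaussian integration by parts gives $\E'[e^F\partial_\lambda F]=\varepsilon^{-1}\E'[e^FB'(\varepsilon)]$. Replace $B'$ by the Brownian motion $B'-2B'(\cdot\wedge\varepsilon)$. This reverses the sign of $B'(\varepsilon)$. By the assumption on $\omega$ with $a=13/14$, it changes $e^F$ by at most $C\|B'\|_\varepsilon^{13/14}$. Hence
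\[
|\E'[e^F\partial_\lambda F]|\leq C\varepsilon^{-1+1/2+13/28}=Cq^{1/2}.
\]
The first part, multiplied by $2^j$, is dominated by the $\F_{\rho_j}$-measurable function
\[
\xi_j(y)=2^j|\eta(y\wedge\rho_j)|\,\mathbf 1_{\{y\leq\rho_j+\varepsilon\}} .
\]
Since $F$ is bounded, the strong Markov property under $\PP^s$ gives
\begin{equation}\label{local}
2^j|\Delta_j|\leq C\int_0^1\E^s\Big[\int\xi_j\,d\mu_{W^{(s)}}\,\Big|\,\F_{\rho_j}\Big]ds+Cq^{1/2}.
\end{equation}

We claim that $\sum_j\xi_j(y)\leq3+Q(\varepsilon)$ for every $y$. If $y\leq\tau_j$, then $\xi_j(y)\leq2^j|\eta(y)|\leq1$. These terms are dominated by a geometric series with sum at most $2$. The other nonzero terms equal $1$ and have $\tau_j\in[y-\varepsilon,y)$. Their indices are consecutive, and all but the largest are counted by $Q(\varepsilon)$. This proves the claim.

The $\sigma$-algebras $\F_{\rho_j}$ are nested. For $a_j\geq0$, the dual form of Doob's inequality reads $\|\sum_j\E^s[a_j|\F_{\rho_j}]\|_{L^2(\PP^s)}\leq2\|\sum_ja_j\|_{L^2(\PP^s)}$. Together with \eqref{change}, \eqref{Sigma}, \eqref{overlap} and \eqref{local}, it gives
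\[
\Sigma\leq CL\sup_s\|3+Q(\varepsilon)\|_{L^2(\PP^s)}+Cq^{3/2}+C\leq CL .
\]

\textbf{Conclusion.} On the event in the lemma we have $Q(2cq^2L^{-2})\geq q/2$. By \eqref{count} and Markov's inequality, its $\bar\PP$-probability is at most $C\sqrt c$. Now apply \eqref{change}. \eop

\subsection{Proof of Theorem \ref{modulus}}

\textbf{(ii) implies (i).} For $q=2,4,8,\dots$ put $L_q=\max(q^{3/2},\ell(2^{-8q}))$. Grouping the terms of \eqref{series} with $8q\leq j<16q$ shows that $\sum_qq^3\ell(2^{-8q})^{-2}=\infty$. Hence
\[
\sum_qq^3L_q^{-2}=\sum_q\min\big(1,q^3\ell(2^{-8q})^{-2}\big)=\infty .
\]
The terms with $L_q>q^2$ have a finite sum, and we discard them.

Fix $\delta,c>0$ and $R\geq1$. Let $\mathcal Q$ be a finite nonempty set of the remaining $q$ with $2^{-q}\leq\delta$. Suppose that $u_0,u_1$ are so close to optimal that Lemma \ref{cross} applies for each $q\in\mathcal Q$. On the event $\Omega'=\{\|\eta\|_T\geq\delta\}$, the intervals $(\tau_{2q},\tau_q)$ are disjoint subsets of $[0,T]$. Thus
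\[
T\geq\sum_{q\in\mathcal Q}\E\big[(\tau_q-\tau_{2q})\mathbf 1_{\Omega'}\big]\geq c\,\big(\PP(\Omega')-C_Rc^{1/4}\big)\sum_{q\in\mathcal Q}q^3L_q^{-2}.
\]
Since $G$ is bounded, nearly optimal controls are bounded in $L^2(dt\otimes\PP)$. So $\PP(\rho<T)\leq C/R$, with $C$ independent of $R$, and
\[
\PP\big(\|W^{u_1}-W^{u_0}\|_T\geq\delta\big)\leq\frac CR+C_Rc^{1/4}+\frac{T}{c\sum_{q\in\mathcal Q}q^3L_q^{-2}} .
\]
The right side can be made arbitrarily small by choosing first $R$, then $c$, then $\mathcal Q$.

Consequently two maximizers coincide, and $W^{u_k}$ is Cauchy in probability for every maximizing sequence $(u_k)$. A subsequence of $(u_k)$ converges weakly in $L^2(dt\otimes\PP)$ to a predictable $\hat u$. Along it, $W^{u_k}(t)\to W^{\hat u}(t)$ weakly in $L^2(\PP)$ for each $t$. So the limit in probability is $W^{\hat u}$, and $\E[G(W^{u_k})]\to\E[G(W^{\hat u})]$. The norm is weakly lower semicontinuous, so $\hat u$ is a maximizer.

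\textbf{(i) implies (ii).} Suppose that the series in \eqref{series} converges. Put
\[
h_k=c\sum_{j\geq k}j\,\ell(2^{-j})^{-2}.
\]
This sequence is decreasing and summable, and we choose $c$ such that $3\sum_kh_k=T$. The terms with $k\leq j\leq2k$ show that $kh_k^{-1/2}\leq C\ell(4^{-k})$. In particular $4^{-k}h_k^{-1/2}\leq C\omega(4^{-k})\to0$.

Let $G$ be the bounded functional given by Lemma \ref{reward}. Let $r=\|w-w'\|_T\in(4^{-l-1},4^{-l}]$ with $l\geq1$. By \eqref{Gk},
\[
|G(w)-G(w')|\leq Cr\sum_{k<l}h_{k+1}^{-1/2}+C\sum_{k\geq l}4^{-k}\leq Cr\,l\,h_l^{-1/2}+Cr\leq C\omega(r).
\]
For $r>1/4$ the same bound holds because $G$ is bounded. So $G$ has modulus $C\omega$, and $J_G$ has no maximizer. \eop

\end{document}
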